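\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\All}{\boldsymbol{\mathsf A}}
\newcommand{\Most}{\boldsymbol{\mathsf M}}
\newcommand{\Aux}{\boldsymbol{\mathsf R}}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\zero}{\mathbf 0}
\newcommand{\monus}{\mathbin{\dot-}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Add}{Add}
\DeclareMathOperator{\Mul}{Mul}
\DeclareMathOperator{\Agree}{Agree}

\begin{document}

\title[A Finite Axiomatization with One Auxiliary Operator]{Measurable Majorities Are Finitely Axiomatizable with One Auxiliary Operator}
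\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note asks whether the infinite coherence scheme for strict majorities is forced by measurability itself or by the vocabulary in which it is stated. \citet{MPb} proved that no finite set of sentences of their quantifier-free term language defines the measurable social decision frames. We prove that one sentence suffices once the language contains one auxiliary operator of fixed arity on voting blocs. A finite frame is measurable if and only if the operator can be interpreted, on the same electorate, so that the sentence holds for all blocs. Hence the Moss-Pedersen logic has a quantifier-free conservative extension with finitely many axiom schemata and with modus ponens as its only rule. The same representation theorem holds for comparative probability, for each rational quota, and for any finite list of predicates given by homogeneous rational linear inequalities among the measures of events. The operator has large arity and records binary digits of ratios of measures. The proof shows that a failure of coherence would force a finite model to contain names for infinitely many digit positions. We also prove that, for majorities, no such axiomatization can be Horn in its auxiliary operators.
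\end{abstract}

\maketitle

\section{Introduction}

A basic aim of qualitative probability is to find finitely many laws about events that hold exactly when a body of judgments comes from a measure. The axioms of \citet{dF} were a candidate, and \citet{KPS} showed that they are insufficient. The conditions that replaced them, due to Kraft, Pratt and Seidenberg and to \citet{Scott}, form an infinite scheme. \citet{MPa} found the corresponding scheme for strict majorities, which they call \emph{coherence}, and built a complete term logic on it.

A long line of results says that such schemes cannot be shortened. \citet{SS} proved that no universal sentence characterizes the representable finite difference structures. For comparative probability, see \citet{Fishburn} and \citet{IIMM}; for weighted voting, see \citet{TZ}. For strict majorities, \citet{Blanco} and \citet{MPb} constructed frames whose shortest coherence violation is arbitrarily long, and Moss and Pedersen deduced that measurability has no finite axiomatization in their language. More recently, \citet{Han} showed that the shortest obstruction to weightedness on $n$ voters can have length $n^{(1/2+o(1))n}$.

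Each of these results keeps the primitive notions fixed. Yet a theory of measurement may choose its primitives. To ``most'' one could add ``more than,'' or ``more than twice as many,'' or any other relation among a fixed number of blocs. The question left open is whether the infinite scheme survives every such choice. If it does, then finite qualitative axiomatization is impossible for a reason intrinsic to measurability.

Our main result is that the scheme does not survive. There are one operator $\Aux$ on tuples of blocs and one quantifier-free sentence $\gamma$ such that the measurable finite frames are exactly those that expand to a model of $\gamma$ (Theorem~\ref{thm:main}). The expansion adds no voters and splits none. Every instance of coherence, of any length, follows from substitution instances of $\gamma$ by Boolean reasoning (Corollary~\ref{cor:calculus}). The theorem covers all finite vocabularies of rational linear predicates of events, so it also applies to de Finetti's original setting (Corollary~\ref{cor:cp}). The operator is designed for the proof, and we do not propose it as a construction of ordinary language. Nor do we claim that every model of $\gamma$ gives it its intended meaning. What $\gamma$ guarantees is a measure for the original judgments.

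Other ways of avoiding the scheme use resources that are absent here. \citet{Burgess} uses a rule that introduces a fresh letter, and so refines the space of events. The additive language studied by \citet{IIMM} has numerical sums of unbounded length. The general theorems of \citet{Kleene} and \citet{CV} on finite axiomatizability with additional predicates, and that of \citet{Fagin} for finite structures, produce axioms with existential quantifiers. Our axiom is universal, so it passes to subalgebras just as coherence does. In the terminology of \citet{FV}, we show that measurability over finite Boolean algebras is definable in SNP. To our knowledge, this was not known for majorities or for comparative probability.

The lack of existential quantifiers is the main difficulty. It is natural to let the operator record binary digits of measures, and to let the axiom check the carries in addition. But digit positions must then be named by tuples of blocs, and a universal axiom cannot demand that a next position exist. We obtain the positions from the digits themselves: two digit strings name the place where they first differ. A compression lemma shows that, if coherence fails, there must be many such places. An argument with primes shows that many such places yield a name for one more position. This cannot continue in a finite model. Finally, the frames of \citet{MPb} show that the auxiliary operator cannot be generated from majority judgments by Horn rules (Theorem~\ref{thm:horn}).

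\section{Frames, Linear Predicates, and Auxiliary Operators}

Let $W$ be a finite non-empty set of voters. Its subsets are called \emph{blocs}. A \emph{measure} is a vector $\mu\in\R^W$ with positive entries, and we write $\mu(A)=\mu\cdot\ind A$. A social decision frame is a pair $(W,\mathcal M)$ with $\mathcal M\subseteq\mathscr P(W)$. It is \emph{measurable} if, for some measure $\mu$,
\[
\mathcal M=\bigl\{A\subseteq W:\mu(A)>\tfrac12\mu(W)\bigr\}.
\]

In the Moss-Pedersen language, a term is a Boolean combination of letters, and it denotes a bloc. A sentence is a Boolean combination of expressions $\All t$ and $\Most t$. These say that $t$ denotes $W$, and that $t$ denotes a member of $\mathcal M$.

More generally, an \emph{operator} of arity $n$ is a symbol $P$ that forms atomic sentences $P(t_1,\dots,t_n)$ from terms. A \emph{structure} on $W$ interprets each operator of a given vocabulary by an arbitrary relation on $\mathscr P(W)$ of the right arity. The symbol $\All$ is always available and keeps its meaning. A structure is a \emph{model} of a sentence if the sentence is true under every assignment of blocs to its letters.

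\begin{defn}[Linear Predicates]
A \textbf{linear predicate} is an operator $P$ of some arity $n$, together with a function $f_P:\{0,1\}^n\to\Z$. For a tuple of blocs $\bar A=(A_1,\dots,A_n)$, define $x_{P,\bar A}\in\Z^W$ by
\[
x_{P,\bar A}(v)=f_P\bigl(\ind{A_1}(v),\dots,\ind{A_n}(v)\bigr).
\]
A structure for a finite set $\Lambda$ of linear predicates is \textbf{measurable} if there is a measure $\mu$ such that, for all $P\in\Lambda$ and all $\bar A$,
\[
P(\bar A)\quad\Longleftrightarrow\quad \mu\cdot x_{P,\bar A}>0 .
\]
\end{defn}

The operator $\Most$ is the linear predicate with $f(1)=1$ and $f(0)=-1$. Its vectors are the bipolar indicators $2\ind A-\ind W$. The quota condition $\mu(A)>\frac ab\mu(W)$, for integers $0<a<b$, has $f(1)=b-a$ and $f(0)=-a$. The comparison $\mu(A)>\mu(B)$ has $f(i,j)=i-j$.

\begin{defn}[Axiomatization with Auxiliary Operators]
Let $\Gamma$ be a set of sentences in a vocabulary that consists of $\Lambda$ and finitely many further operators. We say that $\Gamma$ \textbf{axiomatizes measurability with auxiliary operators} if a finite $\Lambda$-structure is measurable exactly when the further operators can be interpreted, on the same set $W$, so as to give a model of $\Gamma$.
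\end{defn}

\section{Bounded Integer Vectors and Zero-Sum Obstructions}

Fix $\Lambda$, and fix an integer $h\ge1$ that bounds $|f_P|$ for every $P\in\Lambda$. A \emph{gamble} is a member of
\[
G=\{-h,\dots,h\}^W .
\]
The \emph{code} of a gamble $x$ is the tuple of its $2h$ level sets $\{v:x(v)\ge i\}$, for $-h<i\le h$.

The term language can speak about gambles. A \emph{gamble variable} is a tuple of letters $X_1,\dots,X_{2h}$, standing for $\sum_i\ind{X_i}-h\ind W$. Every gamble arises in this way. Whenever the value of a gamble at $v$ is a fixed function of the membership of $v$ in finitely many blocs, its level sets are Boolean terms in those blocs. We may therefore write gamble variables, $\zero$, $\ind X$ and $\pm x_{P,\bar X}$ as arguments of operators, always meaning their codes. For the same reason, the equation $x+y=z$ between gamble variables is a sentence of the form $\All t$.

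\begin{defn}[Constraints]\label{def:constraints}
The \textbf{strict constraints} of a $\Lambda$-structure are the gambles $\ind A$ with $A\ne\emptyset$, and the gambles $x_{P,\bar A}$ for which $P(\bar A)$ holds. Its \textbf{weak constraints} are the gambles $-x_{P,\bar A}$ for which $P(\bar A)$ fails.
\end{defn}

The next lemma is the usual source of cancellation and coherence conditions \citep{Scott}.

\begin{lem}[Zero-Sum Obstructions]\label{lem:motzkin}
If a finite $\Lambda$-structure is not measurable, then there are constraints $x_1,\dots,x_m$, with repetitions allowed and at least one of them strict, such that $x_1+\dots+x_m=\zero$.
\end{lem}

\begin{proof}
The structure is measurable exactly when some $\mu\in\R^W$ has $\mu\cdot x>0$ for every strict constraint $x$ and $\mu\cdot x\ge0$ for every weak one. If there is no such $\mu$, Motzkin's transposition theorem \citep{Schrijver} gives a vanishing non-negative rational combination of constraints in which some strict constraint has a positive coefficient. Clear the denominators.
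\end{proof}

\section{The Digit Construction}

We now describe the auxiliary operators and their axioms. It is convenient to use finitely many of each. They are combined into one in Section~\ref{sec:main}.

Let $\mu$ be a measure, and let $g$ be a gamble with $\mu\cdot g>0$. We call $g$ the \emph{unit}. For $x\in G$ and $j\in\Z$, set
\[
n_j(x)=\Bigl\lfloor 2^j\,\frac{\mu\cdot x}{\mu\cdot g}\Bigr\rfloor,
\qquad
d_j(x)=n_j(x)-2n_{j-1}(x)\in\{0,1\}.
\]
Thus $d_j(x)$ is the binary digit of weight $2^{-j}$ in the ratio. Suppose that $x+y=z$. The carry $c_j=n_j(z)-n_j(x)-n_j(y)$ is $0$ or $1$, so it equals the parity of $d_j(x)+d_j(y)+d_j(z)$. It satisfies
\begin{equation}\label{eq:carry}
c_j-2c_{j-1}=d_j(z)-d_j(x)-d_j(y).
\end{equation}
With the carries read as parities, \eqref{eq:carry} is a Boolean condition on six digits.

We read digits outward from position $0$. For $j\ge0$, put
\[
D_j(x)=\bigl(d_j(x),d_{-j}(x)\bigr).
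\]
Let $\delta(x,y)$ be the least $j\ge0$ with $D_j(x)\ne D_j(y)$, or $0$ if there is none.

Further positions will be named by applying the successor function and the following five operations on $\N$:
\[
a+b,\qquad ab,\qquad a\monus b=\max(a-b,0),\qquad \pi_1(a),\qquad \pi_2(a).
\]
Here $\pi_1(a)$ and $\pi_2(a)$ are the largest and second largest of the distinct prime divisors of $a$. The value is $0$ if $a=0$ or if there is no such divisor. We need the familiar fact that bounded arithmetic is determined by its recursions.

\begin{lem}[Recursion Clauses]\label{lem:recursion}
There is a finite family $\mathcal Q$ of relations on $\N$, containing equality, the successor relation $\Succ$, and the graphs of the five operations, and there is a finite set of quantifier-free clauses in $\mathcal Q$ and the constant $0$, with these properties.
\begin{enumerate}[\upshape(1)]
\item The clauses hold in $\N$ for all values of their variables.
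\item Suppose that $\mathcal Q$ is interpreted on $\{0,\dots,L\}$ so that equality and $\Succ$ are standard and the clauses hold. Then every relation in $\mathcal Q$ is standard on $\{0,\dots,L\}$.
\end{enumerate}
\end{lem}

\begin{proof}
In a clause, $b+1$ abbreviates a new variable $b'$ under the hypothesis $\Succ(b,b')$. For the graph of addition, take
\begin{gather*}
\Add(a,0,c)\leftrightarrow a=c,\qquad \neg\Add(a,b+1,0),\\
\Add(a,b+1,c+1)\leftrightarrow\Add(a,b,c).
\end{gather*}
For a quantifier-free formula $\varphi$, the relation $E(u,\bar a)$ that means $\exists v\le u\;\varphi(v,\bar a)$ has the clauses
\[
E(0,\bar a)\leftrightarrow\varphi(0,\bar a),\qquad
E(u+1,\bar a)\leftrightarrow E(u,\bar a)\vee\varphi(u+1,\bar a).
\]
For multiplication, introduce in this way a relation $E(u,a,b,c)$ that means $\exists v\le u\,(\Mul(a,b,v)\wedge\Add(v,a,c))$, and take
\[
\Mul(a,0,c)\leftrightarrow c=0,\qquad \Mul(a,b+1,c)\leftrightarrow E(c,a,b,c).
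\]
On $\{0,\dots,L\}$, these clauses determine $\Add$ by induction on $b$. They then determine $\Mul$ and $E$ by induction on $b$, with an inner induction on $u$.

Order, divisibility, primality, and hence the three remaining graphs, are definable from these relations by connectives and by quantifiers bounded by variables. Add a relation and its defining clauses for each subformula of those definitions.
\end{proof}

By a theorem of \citet{Schnirelmann}, there is a positive integer $\sigma$ such that every integer greater than $1$ is a sum of at most $\sigma$ primes. Fix
\[
\rho=\sigma+37 .
\]

\begin{defn}[Names]
A \textbf{name} is a formal expression of depth at most $\rho+1$, built from the expressions $0$ and $\delta(x,y)$, for $x,y\in G$, by the successor symbol $s\mapsto s^+$ and the five operation symbols. The expressions $0$ and $\delta(x,y)$ have depth $0$. The \textbf{shape} of a name is obtained by replacing its occurrences of gambles by distinct gamble variables, in order.
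\end{defn}

There are finitely many shapes, and they do not depend on $W$. A name is a shape together with a tuple of gambles. Given $\mu$ and a unit $g$, every name has a value in $\N$.

\begin{defn}[The Auxiliary Operators]\label{def:operators}
We introduce the atomic statement $x\preceq y$, with intended meaning $\mu\cdot x\le\mu\cdot y$. We also introduce the following statements about names $s,s_1,\dots,s_n$ and gambles $x,y$. Each has the unit $g$ as a further argument, which we suppress.
\begin{enumerate}[(a)]
\item $Q(s_1,\dots,s_n)$, for $Q\in\mathcal Q$: the values of the names stand in the relation $Q$. When $Q$ is equality we write $s_1\doteq s_2$.
\item $d_{+s}(x)=1$ and $d_{-s}(x)=1$: respectively $d_j(x)=1$ and $d_{-j}(x)=1$, where $j$ is the value of $s$.
\item $\Agree(s,x,y)$: we have $D_i(x)=D_i(y)$ for every $i\ge 0$ less than the value of $s$.
\end{enumerate}
For each choice of shapes, each of these statements is a separate operator, whose arguments are the codes of the gambles involved. In the intended interpretation, (a)--(c) are false when $\mu\cdot g\le0$.
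\end{defn}

Thus names are only a notation for certain tuples of blocs, and the language has no new terms. We write $x\prec y$ for $\neg(y\preceq x)$. We treat $d_{\pm s}(x)$ as a bit and put $D_s(x)=(d_{+s}(x),d_{-s}(x))$.

\begin{defn}[The Axioms]
The set $\Gamma_\Lambda$ contains the following order axioms.
\begin{enumerate}[leftmargin=3.2em]
\item[(O1)] The relation $\preceq$ is total and transitive.
\item[(O2)] Every strict constraint $x$ has $\zero\prec x$, and every weak constraint $x$ has $\zero\preceq x$.
\end{enumerate}
It also contains the following axioms, each under the hypothesis $\zero\prec g$, and each for all choices of shapes for which the expressions shown are names.
\begin{enumerate}[leftmargin=3.2em,itemsep=3pt]
\item[(N1)] The relation $\doteq$ is an equivalence relation. In the statements (a)--(c), an argument that is a name may be replaced by an equivalent name.
\item[(N2)] We have $\Succ(s,s^+)$ and $\neg\Succ(s,0)$. If $\Succ(s,u)$ and $\Succ(s',u')$, then $s\doteq s'\leftrightarrow u\doteq u'$.
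\item[(N3)] The clauses of Lemma~\ref{lem:recursion} hold for names.
\item[(N4)] If $\omega$ is one of the five operations and $Q$ is its graph, then $Q(\bar s,u)\to u\doteq\omega(\bar s)$.
\item[(D1)] We have $d_{+0}(x)=d_{-0}(x)$ and $d_{+0}(g)=1$. If $\zero\preceq x\preceq g$ and $\neg(s\doteq0)$, then $d_{-s}(x)=0$.
\item[(D2)] If $x+y=z$ and $\Succ(s,u)$, then \eqref{eq:carry} holds with the positions $(j-1,j)$ replaced by $(+s,+u)$, and also with them replaced by $(-u,-s)$.
\item[(D3)] We have $\Agree(0,x,y)$. If $\Succ(s,u)$, then
\[
\Agree(u,x,y)\leftrightarrow\bigl(\Agree(s,x,y)\wedge D_s(x)=D_s(y)\bigr).
\]
\item[(D4)] If $\Agree(s,x,y)$ and $D_s(x)\ne D_s(y)$, then $s\doteq\delta(x,y)$.
\end{enumerate}
\end{defn}

For $\Most$, for example, (O2) consists of the sentences $\neg\All\neg X\to\zero\prec\ind X$, $\Most X\to\zero\prec x_{\Most,X}$ and $\neg\Most X\to\zero\preceq -x_{\Most,X}$. Once shapes are chosen, every axiom is a quantifier-free sentence in finitely many letters. So $\Gamma_\Lambda$ is finite.

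\begin{lem}[Necessity]\label{lem:necessity}
If $\mu$ represents a $\Lambda$-structure, then the intended interpretation expands that structure to a model of $\Gamma_\Lambda$.
\end{lem}

\begin{proof}
The order axioms hold because $\mu$ is a representing measure. The hypothesis $\zero\prec g$ says that $g$ is a unit. Axioms (N1)--(N4) are then true statements about the values of names. For (D1), the ratio for $g$ is $1$, and a ratio in $[0,1]$ has $n_j=0$ for all $j<0$. Axiom (D2) is \eqref{eq:carry}. Axioms (D3) and (D4) follow from the definitions of $\Agree$ and $\delta$.
\end{proof}

\section{Arithmetic Properties of Finite Models}\label{sec:models}

Throughout this section, fix an arbitrary finite model of $\Gamma_\Lambda$ and a gamble $g$ with $\zero\prec g$. No measure is given, and we use only the axioms.

\begin{defn}[Denotation]
A name $s$ \textbf{denotes} $j\in\N$ if there are names $s_0,\dots,s_j$ such that $s_0$ is the name $0$, $\Succ(s_i,s_{i+1})$ holds for all $i<j$, and $s_j\doteq s$.
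\end{defn}

\begin{lem}[Correct Arithmetic]\label{lem:arithmetic}
The numbers denoted by names form a finite interval $\{0,\dots,L\}$. Names that denote the same number are equivalent. Moreover:
\begin{enumerate}[\upshape(1)]
\item If $s$ has depth at most $\rho$ and denotes $j$, then $s^+$ denotes $j+1$.
\item Let $\omega$ be one of the five operations. If the names $\bar s$ have depth at most $\rho$ and denote $\bar a$, and if $\omega(\bar a)\le L$, then $\omega(\bar s)$ denotes $\omega(\bar a)$.
\end{enumerate}
\end{lem}

\begin{proof}
By (N1) and (N2), $\Succ$ induces an injective partial function on equivalence classes of names, and the class of $0$ is not in its range. There are finitely many names. So the orbit of the class of $0$ is a finite sequence of distinct classes, which we number $0,\dots,L$. The names that denote $j$ are exactly those in class $j$. This proves the first two assertions, and (1) follows from (N2).

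By (N1), the model induces an interpretation of $\mathcal Q$ on these classes. Equality and $\Succ$ are standard there. By (N3) and Lemma~\ref{lem:recursion}, every relation in $\mathcal Q$ is standard. For (2), choose a name $u$ that denotes $\omega(\bar a)$. The graph of $\omega$ holds of $(\bar s,u)$, so (N4) gives $u\doteq\omega(\bar s)$.
\end{proof}

By (N1) and (D1), the model now assigns a well-defined bit $d_j(x)$ to every gamble $x$ and every integer $j$ with $|j|\le L$. Define $D_j(x)$ from these bits as before.

\begin{defn}[Branching Positions]
A number $j\in\{0,\dots,L\}$ is a \textbf{branching position} if there are gambles $x,y$ with $D_j(x)\ne D_j(y)$ and with $D_i(x)=D_i(y)$ for all $0\le i<j$. For $n\le L$, let $\Delta_n$ be the set of branching positions that are at most $n$.
\end{defn}

For such $j$, $x$ and $y$, let $s$ denote $j$. Induction with (D3) gives $\Agree(s,x,y)$, and then (D4) shows that $\delta(x,y)$ denotes $j$. Hence \emph{every branching position is denoted by a name of depth $0$}. The next lemma concludes that branching positions cannot be plentiful at every scale.

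\begin{lem}[Sparse Window Lemma]\label{lem:sparse}
There is a prime $p\ge37$ such that $p^3\le L$ and $|\Delta_{p^3}|\le p$.
\end{lem}

\begin{proof}
Suppose not. We show that $L$ is denoted by a name of depth at most $\rho$. By Lemma~\ref{lem:arithmetic}(1), some name then denotes $L+1$, which is impossible.

Every number up to $31$ is denoted by a name of depth at most $31$, obtained by iterating the successor. In particular $L\ge31$. Put $B=\lfloor L^{1/3}\rfloor$, so that $B\ge3$.

Let $p$ be a prime with $37\le p\le B$. By assumption $|\Delta_{p^3}|>p$, so two members $j>j'$ of $\Delta_{p^3}$ are congruent modulo $p$. Then $p$ divides $j-j'$, and $0<j-j'\le p^3$. The number $j-j'$ cannot also have two distinct prime divisors greater than $p$. Therefore $p=\pi_i(j\monus j')$ for $i=1$ or $i=2$. By Lemma~\ref{lem:arithmetic}(2), $p$ is denoted by a name
\[
\pi_i\bigl(\delta(x,y)\monus\delta(x',y')\bigr)
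\]
of depth $2$. Thus every prime up to $B$ is denoted by a name of depth at most $31$. By Schnirelmann's theorem and Lemma~\ref{lem:arithmetic}(2), every number in $\{0,\dots,B\}$ is denoted by a name of depth at most $31+\sigma$.

Since $B\ge3$, we have $L<(B+1)^3\le B^4$. So we may write
\[
L=u_0+B\bigl(u_1+B(u_2+Bu_3)\bigr),\qquad 0\le u_i<B .
\]
This expression has six operations, and all of its intermediate values are at most $L$. By Lemma~\ref{lem:arithmetic}(2), $L$ is denoted by a name of depth at most $31+\sigma+6=\rho$.
\end{proof}

For a real number $t$, write $\|t\|$ for the distance from $t$ to the nearest integer.

\begin{lem}[Reading a Window]\label{lem:window}
Let $1\le n\le L$, and define $\theta:G\to\R$ by
\[
\theta(x)=\sum_{j=1-n}^{n}d_j(x)\,2^{-n-j}.
\]
\begin{enumerate}[\upshape(1)]
\item The function $\theta$ takes at most $4^{|\Delta_n|}$ values.
\item If $x$, $y$ and $x+y$ are gambles, then $\|\theta(x+y)-\theta(x)-\theta(y)\|\le4^{-n}$.
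\item We have $\theta(g)\ge2^{-n}$. If $\zero\preceq x\preceq g$, then $0\le\theta(x)\le2^{1-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the number of distinct sequences $(D_0(x),\dots,D_j(x))$ as $x$ ranges over $G$. When position $j$ is appended, this number grows by a factor of at most $4$ if $j$ is a branching position, and is unchanged otherwise. This proves (1).

By (D2), equation \eqref{eq:carry} holds for $1-n\le j\le n$, with $c_j\in\{0,1\}$ defined as a parity. The resulting sum telescopes:
\[
\theta(x+y)-\theta(x)-\theta(y)=\sum_{j=1-n}^n(c_j-2c_{j-1})\,2^{-n-j}=c_n4^{-n}-c_{-n}.
\]
This proves (2). Part (3) follows from (D1).
\end{proof}

\section{A Compression Lemma for Zero-Sum Sequences}

Approximate additivity does not by itself exclude a long zero-sum sequence, because the errors accumulate. We show that the sequence can be replaced by a short approximate one. The bound depends only on the number of values of $\theta$, and not on $W$ or on the original length. The proof combines maximal dissociated sets, a standard device of additive combinatorics \citep{TV}, with the usual determinant bound for linear systems.

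\begin{lem}[Compression]\label{lem:compression}
Let $b\ge1$ be an integer, let $\eta>0$, and put $K=2^{9b^2}$. Suppose that $\theta:G\to\R$ takes at most $2^b$ values, and that
\[
\|\theta(x+y)-\theta(x)-\theta(y)\|\le\eta\qquad\text{whenever }x,y,x+y\in G .
\]
If $x_1,\dots,x_m\in G$ sum to $\zero$, then there are integers $a_1\ge1$ and $a_2,\dots,a_m\ge0$ such that
\[
\sum_{i=1}^m a_i\le K\qquad\text{and}\qquad\Bigl\|\sum_{i=1}^m a_i\theta(x_i)\Bigr\|\le K\eta .
\]
\end{lem}

\begin{proof}
Write $N=2^b$ and $e_v=\ind{\{v\}}$. Define an additive map $\phi:\Z^W\to\R$ by $\phi(u)=\sum_vu(v)\theta(e_v)$. For $I\subseteq W$, we identify $\Z^I$ with the integer vectors supported in $I$. Taking $x=y=\zero$ in the hypothesis gives $\|\theta(\zero)\|\le\eta$.

\medskip
\textbf{Step 1: a few voters generate the others.}
Call $I\subseteq W$ \emph{free} if $\|\phi(u)\|>2b\eta$ for every non-zero $u\in\{-1,0,1\}^I$. The empty set is free, and subsets of free sets are free. If $|S|\le b+1$, then approximate additivity gives
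\[
\|\theta(\ind S)-\phi(\ind S)\|\le b\eta .
\]
So the subsets $S$ of a free set of size $b+1$ would give $2^{b+1}$ distinct values $\theta(\ind S)$. Hence every free set has at most $b$ members.

Fix a maximal free set $I$. For each $v\in W$ there is $u_v\in\{-1,0,1\}^I$ with
\begin{equation}\label{eq:generate}
\|\theta(e_v)-\phi(u_v)\|\le2b\eta .
\end{equation}
For $v\in I$, take $u_v=e_v$. For $v\notin I$, a vector witnessing that $I\cup\{v\}$ is not free must have entry $\pm1$ at $v$. Up to sign it has the form $e_v-u_v$, which gives \eqref{eq:generate}.

\medskip
\textbf{Step 2: every gamble has small coordinates.}
Form a graph on the values of $\theta$ by joining $\theta(x)$ to $\theta(x+e_v)$ whenever $x$ and $x+e_v$ lie in $G$. Every gamble can be reached from $\zero$ within $G$ by steps $\pm e_v$. So the graph is connected, and every value is joined to $\theta(\zero)$ by a path with fewer than $N$ edges. By \eqref{eq:generate}, the change along an edge is $\pm\phi(u_v)$ for some $v$, up to an error of at most $(2b+1)\eta$ modulo $1$. Summing along a path, we obtain for each $x\in G$ a vector $\psi(x)\in\Z^I$, with entries of absolute value at most $N$, such that
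\begin{equation}\label{eq:coordinates}
\|\theta(x)-\phi(\psi(x))\|\le3bN\eta .
\end{equation}
Let
\[
Z=\bigl\{\pm\bigl(\psi(x+y)-\psi(x)-\psi(y)\bigr):x,y,x+y\in G\bigr\}.
\]
Every $z\in Z$ has entries of absolute value at most $3N$, and
\begin{equation}\label{eq:relations}
\|\phi(z)\|\le9bN\eta+\eta\le10bN\eta .
\end{equation}

\medskip
\textbf{Step 3: shortening the relation.}
Modulo the rational span of $Z$, we have $\psi(\zero)\equiv\zero$ and $\psi(x+e_v)\equiv\psi(x)+\psi(e_v)$. Hence $\psi(x)\equiv\sum_vx(v)\psi(e_v)$ for all $x\in G$. These congruences are exact, so $\sum_ix_i=\zero$ implies that $\sum_i\psi(x_i)$ lies in the span of $Z$. Since $Z=-Z$, the vector $-\psi(x_1)$ lies in the convex cone generated by
\[
\{\psi(x_2),\dots,\psi(x_m)\}\cup Z\subseteq\Z^I .
\]
By Carath\'eodory's theorem, it is a non-negative combination of $r\le|I|\le b$ linearly independent generators. Choose a non-zero $r\times r$ minor of these generators, and multiply the combination by its absolute value. (If $r=0$, multiply by $1$.) By Cramer's rule we obtain
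\begin{equation}\label{eq:short}
\sum_{i=1}^ma_i\psi(x_i)+\sum_{z\in Z}a'_z\,z=\zero,
\end{equation}
where the coefficients are non-negative integers and $a_1\ge1$. At most $b+1$ of them are non-zero, and each is at most $b!\,(3N)^b$. So their sum is at most $H=(b+1)!\,(3N)^b$.

Apply $\phi$ to \eqref{eq:short}. By \eqref{eq:coordinates} and \eqref{eq:relations},
\[
\Bigl\|\sum_ia_i\theta(x_i)\Bigr\|\le10bNH\eta .
\]
Finally, $10bN\le2^{5b^2}$, $(b+1)!\le2^{b^2}$ and $(3N)^b\le2^{3b^2}$. Hence $H\le 10bNH\le K$.
\end{proof}

\section{The Finite Axiomatization}\label{sec:main}

\begin{thm}\label{thm:main}
For every finite set $\Lambda$ of linear predicates, there are one auxiliary operator $\Aux$ and one quantifier-free sentence $\gamma$ such that a finite $\Lambda$-structure is measurable if and only if it expands, on the same set of voters, to a model of $\gamma$. In particular, this holds for social decision frames.

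Moreover, given a representing measure $\mu$, one may interpret $\Aux(\bar A)$ by a fixed condition on the shares $\mu(C)/\mu(W)$ of the cells $C$ of the Venn diagram of $\bar A$.
\end{thm}

\begin{proof}
We first show that $\Gamma_\Lambda$ axiomatizes measurability with auxiliary operators. One direction is Lemma~\ref{lem:necessity}. For the other, suppose that a finite model of $\Gamma_\Lambda$ has a $\Lambda$-reduct that is not measurable.

By Lemma~\ref{lem:motzkin}, there are constraints $x_1,\dots,x_m$ with sum $\zero$, at least one of them strict. By (O1), we may number them so that $g=x_1$ is greatest under $\preceq$. By (O1) and (O2),
\[
\zero\prec g\qquad\text{and}\qquad \zero\preceq x_i\preceq g\quad\text{for all }i .
\]
Apply Section~\ref{sec:models} with this $g$. Let $p\ge37$ be the prime given by Lemma~\ref{lem:sparse}, put $n=p^3$, and let $\theta$ be the function of Lemma~\ref{lem:window}. It satisfies the hypotheses of Lemma~\ref{lem:compression} with $b=2p$ and $\eta=4^{-n}$. Since $p\ge37$,
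\[
K=2^{36p^2}\le2^{n-2}.
\]
Let $a_1,\dots,a_m$ be the integers that Lemma~\ref{lem:compression} provides, and put $t=\sum_ia_i\theta(x_i)$. Since $a_1\ge1$, Lemma~\ref{lem:window}(3) gives
\[
2^{-n}\le t\le K\,2^{1-n}\le\tfrac12 .
\]
Thus $\|t\|=t\ge2^{-n}$. But Lemma~\ref{lem:compression} gives $\|t\|\le K4^{-n}\le2^{-n-2}$. This is a contradiction.

It remains to combine the operators. List them as $R_1,\dots,R_\ell$, and let $r$ be their greatest arity. Introduce $\Aux$ with arity $\ell+r$. In the axioms, replace $R_i(\bar t)$ by
\[
\Aux(\bot,\dots,\bot,\top,\bot,\dots,\bot;\ \bar t,\bot,\dots,\bot),
\]
with $\top$ in the $i$th place. Let $\gamma$ be the conjunction of the resulting sentences. A model of $\gamma$ yields a model of $\Gamma_\Lambda$ by reading this replacement backward. Conversely, given a model of $\Gamma_\Lambda$, let $\Aux(B_1,\dots,B_\ell;\bar A)$ hold when, for some $i$, we have $B_i=W$ and $R_i$ holds of the appropriate initial segment of $\bar A$. Since $W\ne\emptyset$, this gives a model of $\gamma$.

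The conditions $B_i=W$, and the intended meanings in Definition~\ref{def:operators}, depend only on the shares of the cells. (A tuple of $2h$ blocs that is not a code is read as a gamble in the same way as a gamble variable.) This proves the last assertion.
\end{proof}

We turn to the logic. Take $\Lambda=\{\Most\}$, and consider the calculus whose only rule is modus ponens and whose axioms are the substitution instances of the following finitely many schemata:
\begin{enumerate}[(i)]
\item a finite complete list of axioms for propositional logic;
\item $\All t$ for each axiom $t$ of that list, read as a term, together with $\neg\All\bot$ and $\All(t\to u)\to(\All t\to\All u)$;
\item $\All(t\leftrightarrow u)\to(\Most t\leftrightarrow\Most u)$, and the same replacement law for each argument of $\Aux$;
\item the sentence $\gamma$.
\end{enumerate}

\begin{cor}[A Finite Conservative Extension]\label{cor:calculus}
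A sentence of the Moss-Pedersen language is derivable in this calculus if and only if it is valid on all measurable finite frames. In particular, every instance of the coherence scheme is derivable.
\end{cor}

\begin{proof}
Every measurable frame expands to a model of $\gamma$, and the other axioms hold in all structures. This gives soundness.

Suppose that $\varphi$ is not derivable. Extend $\{\neg\varphi\}$ to a maximal consistent set $\Sigma$ of sentences in a finite non-empty set of letters that includes those of $\varphi$. Identify terms $t$ and $u$ when $\All(t\leftrightarrow u)\in\Sigma$. By (i) and (ii), the classes form a finite Boolean algebra with at least two elements, which we identify with $\mathscr P(W)$. Also, $\All t\in\Sigma$ exactly when the class of $t$ is $W$. By (iii), membership in $\Sigma$ defines interpretations of $\Most$ and $\Aux$ on this algebra. When each letter is assigned its own class, the true sentences are exactly the members of $\Sigma$.

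Every bloc is the class of a term, so by (iv) this structure is a model of $\gamma$. By Theorem~\ref{thm:main} its frame is measurable, and $\varphi$ fails in it.
\end{proof}

\begin{cor}[Comparative Probability and Rational Quotas]\label{cor:cp}
Each of the following classes consists exactly of the reducts of the finite models of one quantifier-free sentence with one auxiliary operator:
\begin{enumerate}[\upshape(1)]
\item the relations $\{(A,B):\mu(A)>\mu(B)\}$, for a probability measure $\mu$ on a finite set;
\item for a fixed rational $q\in(0,1)$, the families $\{A:\mu(A)>q\}$, for a probability measure $\mu$ on a finite set.
\end{enumerate}
This holds both when every point must have positive measure and when points of measure zero are allowed.
\end{cor}

\begin{proof}
Both conditions are linear predicates, so Theorem~\ref{thm:main} covers positive measures. To allow null points, change Definition~\ref{def:constraints} and (O2): instead of making every non-zero $\ind A$ a strict constraint, make every $\ind A$ weak and $\ind W$ strict. The proofs of Lemmas~\ref{lem:motzkin} and~\ref{lem:necessity}, and of the equivalence in Theorem~\ref{thm:main}, apply without change.
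\end{proof}

\section{Horn Axioms Do Not Suffice}

A derivation from $\gamma$ may argue by cases on the digits. One might hope instead for auxiliary notions that are built up from majority judgments by rules, as a transitive closure is built up from a relation. Call a sentence \emph{Horn in the auxiliary operators} if it has the form
\[
\chi\wedge R_1(\bar t_1)\wedge\dots\wedge R_\ell(\bar t_\ell)\;\to\;\beta ,
\]
where $\chi$ is any Moss-Pedersen sentence, $\ell\ge0$, the $R_i$ are auxiliary, and $\beta$ is either an atomic sentence with an auxiliary operator or a contradiction. The proof below applies the existential pebble-game method of \citet{KV} to the frames of \citet{MPb}.

\begin{thm}\label{thm:horn}
No finite set of sentences that are Horn in the auxiliary operators axiomatizes measurability of social decision frames with auxiliary operators.
\end{thm}

\begin{proof}
Suppose that $\Gamma$ is such a set, and that it uses $r$ letters. Put $q=2^r$, and choose $k$ with $2k+2>6q$.

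\medskip
\textbf{The frame.}
Let $W$ be the set of $(k+1)$-element subsets of $\{1,\dots,2k+2\}$. Let $y_j$ be the bipolar indicator of the bloc $M_j=\{v\in W:j\in v\}$. Then $\sum_jy_j=\zero$. \citet[Sections~5 and~6]{MPb} construct a rational vector $u$, orthogonal to $\ind W$, such that the bipolar indicators of half-sized blocs orthogonal to $u$ are exactly the vectors $\pm y_j$. For a small rational $\tau>0$, the vector $\mu=(\ind W+\tau u)/|W|$ is therefore a positive probability measure whose blocs of measure $\frac12$ are exactly the $M_j$ and their complements. Let $\mathcal M$ consist of the blocs $M_j$ and the blocs of measure greater than $\frac12$. Since $\sum_jy_j=\zero$, the frame $(W,\mathcal M)$ is not measurable. We expand it to a model of $\Gamma$.

\medskip
\textbf{A locally linear function.}
Call a subalgebra $\mathcal A$ of $\mathscr P(W)$ \emph{small} if it has at most $q$ atoms. Let $V_{\mathcal A}$ be the space of rational vectors that are constant on its atoms. Let $Y$ be the rational span of $\ind W$ and the $y_j$.

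Consider $x=c\ind W+\sum_j\alpha_jy_j$. Up to an additive constant, $x(v)=2\sum_{j\in v}\alpha_j$. Choose a maximal family of disjoint pairs $\{i,j\}$ with $\alpha_i\ne\alpha_j$, say $s$ of them. Some voter contains, from each pair, just the index with the smaller coefficient. Exchanging these indices for their partners, one at a time, shows that $x$ takes at least $s+1$ values. By maximality, $\alpha$ is constant outside the pairs. This has two consequences. First, if $x$ is constant, then so is $\alpha$. Second, if $x\in V_{\mathcal A}$ for a small $\mathcal A$, then by subtracting a multiple of $\sum_jy_j$ we may arrange that at most $2q$ of the $\alpha_j$ are non-zero.

For such a sparse representation, put $\lambda(x)=\sum_j\alpha_j$. A constant coefficient vector with at most $6q$ non-zero entries vanishes. So the sparse representation is unique, and $\lambda$ is linear on $Y\cap V_{\mathcal A}$ for each small $\mathcal A$. We have $\lambda(\ind W)=0$ and $\lambda(\pm y_j)=\pm1$.

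\medskip
\textbf{Local embeddings.}
Order the field $\Q(\varepsilon)$ so that $\varepsilon$ is a positive infinitesimal. Let $\mathcal B$ be the algebra of finite unions of intervals $[a,b)\subseteq[0,1)$ in this field, let $\nu$ be length, and let $\Most$ hold of the elements of length greater than $\frac12$. Every finite subalgebra of $\mathcal B$, with its atoms as voters, is a measurable frame: substitute a small positive rational for $\varepsilon$ in the lengths. So it expands to a model of $\Gamma$. By propositional compactness, the auxiliary operators can be interpreted on $\mathcal B$ so that $\Gamma$ holds under all assignments. Fix such an interpretation.

Call an embedding $e:\mathcal A\to\mathcal B$ of a small algebra \emph{admissible} if there is a linear map $\lambda':V_{\mathcal A}\to\Q$, agreeing with $\lambda$ on $Y\cap V_{\mathcal A}$, such that
\[
\nu(eA)=\mu(A)+\varepsilon\lambda'(\ind A)\qquad\text{for all }A\in\mathcal A .
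\]
An admissible embedding preserves $\Most$ and its negation. Indeed, the term in $\varepsilon$ matters only when $\mu(A)=\frac12$, and then $\lambda(\pm y_j)=\pm1$ gives the right verdict.

The embedding of the two-element algebra is admissible, and restrictions of admissible embeddings are admissible. Also, an admissible embedding of $\mathcal A$ extends to one of any small $\mathcal A'\supseteq\mathcal A$. To see this, note that $\lambda'$ on $V_{\mathcal A}$ and $\lambda$ on $Y\cap V_{\mathcal A'}$ agree on the intersection of their domains. So they have a common linear extension to $V_{\mathcal A'}$. It prescribes positive lengths for the atoms of $\mathcal A'$, and we subdivide the images of the atoms of $\mathcal A$ accordingly.

\medskip
\textbf{The expansion.}
For an auxiliary operator $R$, declare $R(\bar A)$ true when $\bar A$ generates a small algebra and $R(e\bar A)$ holds for every admissible embedding $e$ of that algebra.

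Suppose that the antecedent of a sentence of $\Gamma$ is true under some assignment. The assigned blocs generate a small algebra $\mathcal A$. Under every admissible embedding of $\mathcal A$ the antecedent remains true, so the consequent holds in $\mathcal B$. Such embeddings exist, so the consequent is not a contradiction. It is therefore some $R(\bar A)$ with $\bar A$ in $\mathcal A$. Every admissible embedding of the algebra generated by $\bar A$ extends to $\mathcal A$. Hence $R(\bar A)$ is true. Thus the non-measurable frame $(W,\mathcal M)$ expands to a model of $\Gamma$, a contradiction.
\end{proof}

\section{Conclusion and Future Directions}

The need for an infinite coherence scheme depends on the vocabulary. With $\All$ and $\Most$ alone, measurability has no finite axiomatization \citep{MPb}. With auxiliary operators governed by Horn rules, it still has none. With one auxiliary operator and arbitrary quantifier-free axioms, a single sentence is enough. Comparative probability and every rational quota also admit such a sentence. Obstructions to measurability can be arbitrarily long, but in every expansion of a non-measurable frame the axiom already fails on a bounded number of blocs.

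Three questions remain.

\begin{enumerate}[label=\textbf{\arabic*.},itemsep=8pt,topsep=8pt]
\item \textbf{The Least Arity.} We have made no attempt to economize on the arity of $\Aux$. What is the least $r$ for which finitely many auxiliary operators of arity at most $r$ suffice? We do not know whether unary operators do.

\item \textbf{Irrational Quotas.} Corollary~\ref{cor:cp} cannot hold for all real quotas. If $0<q<k/n<q'<1$, then quota $q$ on $n$ equal voters makes every bloc of size $k$ win, and by averaging no measure achieves this with quota $q'$. So distinct quotas give distinct classes, whereas there are only countably many finite axiom systems. Which irrational quotas admit one?

\item \textbf{Measurement without Events.} Step~1 of Lemma~\ref{lem:compression} uses the fact that every set of voters is a bloc. This is what makes the dimension logarithmic in the number of values. The difference structures of \citet{SS} have no such closure property. Are the representable finite ones the reducts of the finite models of a universal sentence with auxiliary relations?
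\end{enumerate}

\end{document}
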